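# A Short Analysis of Universal Adaptive Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the universality theorem of Wang and Yurtsever. It states that one proximal gradient method, whose step size accumulates gradient mapping norms, attains the standard rates up to logarithms on nonconvex smooth, convex nonsmooth, and convex smooth composite problems. Our proof bounds a single quantity, the model error left uncovered by the proximal term, along every sample path. The bound does not involve the random step sizes, so there is no implicit inequality to solve. We recover all the original rates under the original assumptions, with smaller logarithmic factors in the smooth stochastic cases. The same bound yields the accelerated rates, and one further summation removes the need to know the diameter.

## 1 Introduction

We consider the composite problem

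$$
\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\tag{1.1}
$$

in which $h$ is proper, closed, and convex, and the real-valued function $f$ is smooth, convex, or both. The proximal gradient method takes the steps

$$
x_{k+1}=\operatorname{prox}_{\eta_kh}(x_k-\eta_kg_k),\tag{PG}
$$

where $g_k$ estimates a gradient or subgradient of $f$ at $x_k$. The right choice of $\eta_k$ depends on the regularity of $f$ and on the noise, both of which are usually unknown.

Wang and Yurtsever [12] choose $\eta_k$ by the AdaGrad rule [3], with gradient mappings in place of gradients. Their main result [12, Theorems 1–4] is that this method nearly matches tuned PG on all three problem classes, with exact or stochastic gradients. They also treat an accelerated variant and Hölder-smooth objectives [12, Theorems 5–8].

Their stochastic analysis bounds the accumulated noise in terms of the expected inverse step size. That expectation is then bounded in terms of its own logarithm. The resulting implicit inequality changes with the problem class, and each version is solved and substituted back. The deterministic nonconvex result needs a further implicit inequality. This leads us to ask:

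*Can all these rates be read off from one explicit deterministic estimate?*

### 1.1 Our Contributions

We show that they can. Table 1 matches our results to those of [12].

- For nonconvex smooth $f$, we recover the deterministic $O(1/t)$ rate with no boundedness assumption. In the stochastic bound, a squared logarithm becomes a single logarithm, and a version of the bound holds on every sample path.
- For convex $f$, one argument covers the Lipschitz, smooth, and Hölder-smooth cases. The noise term carries a factor $\sqrt{\log t}$, which we show is necessary for this algorithm.
- For the accelerated method, we prove the rates of [12] for every value of the step-size parameter $\eta>0$. Removing the condition $\eta>D/\sqrt2$, where $D$ bounds the distance to a minimizer, was left open there.

The idea is easiest to see for $L$-smooth $f$. Let $d_k$ be the step length and $\delta_k$ the gradient error. For any $\mu>0$, the linear model underestimates $f(x_{k+1})$ by at most $(L/2+\mu)d_k^2+\|\delta_k\|^2/\mu$. The proximal term covers the first part once $1/\eta_k$ reaches $\lambda:=2L+4\mu$. When the steps are bounded, $1/\eta_k$ grows exponentially in $\sum_{j<k}d_j^2$, so the earlier steps have total squared length of order $\log\lambda$. The uncovered error is therefore at most of order

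$$
\lambda\log(2+\lambda)+\frac1\mu\sum_k\|\delta_k\|^2 .
$$

No step size appears in this expression. It remains only to take expectations and choose $\mu$.

**Table 1.** Correspondence with [12]. Nonconvex rates concern squared gradient mappings. Convex rates concern the objective gap at unit batch size, with $\nu=0$ for Lipschitz $f$ and $\nu=1$ for smooth $f$. Appendix F compares the logarithmic factors.

| Algorithm | Class of $f$ | Rate | Assumptions | Here | In [12] |
|---|---|---|---|---|---|
| 1 | smooth, exact gradients | $O(1/t)$ | none | Thm. 1 | Thm. 1 |
| 1 | smooth | $\widetilde O\big(\frac1t+\frac{\sigma^2}{t}\sum_k\frac1{b_k}\big)$ | 1(a), 2 | Thm. 2 | Thm. 2 |
| 1 | convex, $\nu\in[0,1]$ | $\widetilde O\big(t^{-(1+\nu)/2}+\sigma/\sqrt t\big)$ | 1(b), 2 | Thm. 3 | Thms. 3, 4, 7 |
| 2 | convex, $\nu\in[0,1]$ | $\widetilde O\big(t^{-(1+3\nu)/2}+\sigma/\sqrt t\big)$ | 2, 3 | Thm. 4 | Thms. 5, 6, 8 |

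Section 2 describes the method and states the two main lemmas. Sections 3, 4, and 5 apply them to the nonconvex, convex, and accelerated settings. Complete proofs are in Appendices A–E, and they use no result from [12].

### 1.2 Related Work

**Proximal Gradient Methods.** Our one-step inequalities are the standard ones for stochastic PG and its accelerated form, as in Lan [6] and Ghadimi, Lan, and Zhang [5]. Absorbing noise into the proximal term by Young's inequality is also standard [6]. Bounding a Hölder remainder by a quadratic plus a constant is an idea of Devolder, Glineur, and Nesterov [2] and Nesterov [9].

**Adaptive Gradient Methods.** For constrained convex problems, the step-size rule studied here is due to Ene, Nguyen, and Vladu [4]. They obtain a $\sqrt{\log t}$ factor with $\eta$ tied to the diameter. The closest work is [12], which contains the only earlier proof we know of the full theorem.

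Splitting the iterations when the accumulator crosses a threshold is a familiar device [4, 7, 8], and [12] uses it at thresholds of order $L$. Rodomanov, Jiang, and Stich [11] treat the threshold as a free "virtual" step-size parameter, for convex methods that accumulate gradient differences. We take this viewpoint from them. Our observation is that, for gradient mapping accumulation, a free threshold replaces both the noise lemmas and the implicit inequalities of [12], including in the nonconvex case.

For $h=0$, Liu, Nguyen, Ene, and Nguyen [8] bound the accumulator in terms of the realized noise. They also divide the one-step inequality by the accumulator, and they obtain deterministic accelerated rates without a diameter. Our weights in Appendix E are a shifted version of that division.

On the negative side, ordinary AdaGrad fails to adapt to Hölder smoothness on composite problems [1], and it loses a logarithm when no bound on the iterates is assumed [10]. These lower bounds concern a different step-size rule from the one in Proposition 1.

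## 2 Problem Setup

**Notation and Definitions.** Norms are Euclidean, $[a]_+:=\max\{a,0\}$, and $\operatorname{prox}_h(x)$ is the minimizer of $h(\cdot)+\frac12\|\cdot-x\|^2$. We assume $F^*:=\inf F>-\infty$ and put $\Delta_k:=F(x_k)-F^*$. In the convex results, $F$ has a minimizer $x^*$, and $\nabla f(x)$ may be a subgradient.

The regularity of $f$ enters only through the inequality

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+M\|y-x\|^{1+\nu}\qquad(x,y\in\mathbb R^d),\tag{2.1}
$$

where $\nu\in[0,1]$. It holds with $(M,\nu)=(L/2,1)$ for $L$-smooth $f$, and with $(M,\nu)=(2G,0)$ for convex $G$-Lipschitz $f$. If $\nabla f$ is $\nu$-Hölder with constant $L_\nu$, it holds with $M=L_\nu/(1+\nu)$.

The symbol $\lesssim$ hides a factor depending only on $\gamma,\eta$ and on upper bounds for $M,D,\Delta_1$. The factor never depends on $t$, $\sigma$, the batch sizes, or the sample path.

**The Algorithm.** We write the method of [12] in terms of the inverse step size $H_k=1/\eta_k$, which is $S_k/\eta$ in their notation.

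> **Algorithm 1** (adaptive proximal gradient method). Choose $x_1\in\operatorname{dom}h$ and any $\gamma,\eta>0$, and set $H_1=\gamma/\eta$. For $k=1,2,\dots$, obtain $g_k$ at $x_k$ and set
> $$
> \begin{aligned}
> m_k(u)&:=f(x_k)+\langle g_k,u-x_k\rangle+h(u),\\
> x_{k+1}&:=\arg\min_u\Big\{m_k(u)+\tfrac{H_k}2\|u-x_k\|^2\Big\},\\
> H_{k+1}&:=H_k\sqrt{1+d_k^2/\eta^2},\qquad d_k:=\|x_{k+1}-x_k\|.
> \end{aligned}
> $$

The sequence $H_k$ is nondecreasing. Squaring its update and summing, and separately using $\sqrt{1+s}\le1+s/2$, we get

$$
\sum_{k=1}^tH_k^2d_k^2\le\eta^2H_{t+1}^2,\qquad \eta^2(H_{k+1}-H_k)\le\tfrac12H_kd_k^2.\tag{2.2}
$$

Write $\delta_k:=\nabla f(x_k)-g_k$. The following assumptions are those of [12].

**Assumption 1.** For a constant $D>0$, almost surely and for all $k$: (a) $d_k\le D$; (b) $\|x_k-x^*\|\le D$.

Each result uses at most one of the two parts. Either part gives $d_k\le2D$.

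**Assumption 2.** Given the past, $g_k$ is the mean of $b_k\ge1$ independent unbiased estimates of $\nabla f(x_k)$, each with variance at most $\sigma^2$. The batch sizes $b_k$ are fixed in advance.

Thus $\delta_k$ has conditional mean zero and $\mathbb E\|\delta_k\|^2\le\sigma^2/b_k$. In particular $\mathbb E N_t^2\le V_t^2$, where

$$
N_t:=\Big(\sum_{k=1}^t\|\delta_k\|^2\Big)^{1/2},\qquad V_t:=\sigma\Big(\sum_{k=1}^t\frac1{b_k}\Big)^{1/2}.
$$

**The Excess.** By (2.1), the model error satisfies

$$
r_k:=F(x_{k+1})-m_k(x_{k+1})\le Md_k^{1+\nu}+\|\delta_k\|d_k.\tag{2.3}
$$

We define the *excess* of step $k$ and its running total by

$$
e_k:=\big[r_k-\tfrac14H_kd_k^2\big]_+,\qquad E_t:=\sum_{k=1}^te_k.\tag{2.4}
$$

The first lemma says that the excess controls both the objective and the step size.

**Lemma 1.** *For any vectors $g_k$, any $u\in\operatorname{dom}h$, and all $k\ge1$, $t\ge0$, Algorithm 1 satisfies*

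$$
F(x_{k+1})\le m_k(u)+\tfrac{H_k}2\big(\|x_k-u\|^2-\|x_{k+1}-u\|^2\big)+e_k,\tag{2.5}
$$

$$
\Delta_{t+1}+\eta^2H_{t+1}\le\Delta_1+\eta\gamma+E_t.\tag{2.6}
$$

The second lemma bounds the excess. For $A\ge1$ and $V\ge0$, let

$$
\Gamma_\nu(A,V):=A\,\ell^{(1+\nu)/2}+V\ell^{1/2},\qquad\text{where }\ell:=1+\log(A+V).
$$

The lemma is a statement about sequences of numbers. For Algorithm 1, (2.3) lets us apply it with $\alpha_k=1$, $\varepsilon_k=\|\delta_k\|$, and $W=t$. Other weights occur only in Section 5.

**Lemma 2.** *Let $H_1=\gamma/\eta$ and $H_{k+1}=H_k\sqrt{1+d_k^2/\eta^2}$, where $0\le d_k\le2D$. Define $E_t$ by (2.4) from numbers*

$$
r_k\le M\alpha_k^{1-\nu}d_k^{1+\nu}+\varepsilon_kd_k,\qquad \alpha_k\ge1,\qquad\sum_{k=1}^t\alpha_k^2\le W.
$$

*If $\sum_{k=1}^t\varepsilon_k^2\le V^2$, then $E_t\lesssim\Gamma_\nu(W^{(1-\nu)/2},V)$. If the sequences are random, $W$ and $V$ are constants, and only $\mathbb E\sum_{k=1}^t\varepsilon_k^2\le V^2$ is assumed, then the same bound holds for $\mathbb E E_t$.*

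For smooth problems it is useful to note that $\log(1+V)\le V$ gives

$$
\Gamma_1(1,V)\le1+2V\sqrt{1+\log(1+V)}.\tag{2.7}
$$

## 3 Convergence Analysis in the Nonconvex Setting

As in [12], we measure stationarity by the exact gradient mapping

$$
\mathcal G_k:=H_k\Big(x_k-\operatorname{prox}_{h/H_k}\big(x_k-\nabla f(x_k)/H_k\big)\Big).
$$

**Deterministic Setting.** With exact gradients, the excess vanishes once $H_k\ge2L$, and no boundedness assumption is needed.

**Theorem 1.** *Let $f$ be $L$-smooth, and run Algorithm 1 with $g_k=\nabla f(x_k)$. For every $t\ge1$,*

$$
\frac1t\sum_{k=1}^t\|\mathcal G_k\|^2\lesssim\frac1t,
$$

*with a constant depending only on $L,\Delta_1,\gamma,\eta$.*

**Stochastic Setting.** Lemmas 1 and 2 bound $H_{t+1}$, and by (2.2) this bounds the accumulated gradient mappings.

**Theorem 2.** *Let $f$ be $L$-smooth, and run Algorithm 1 under Assumption 1(a). For every $t\ge1$, almost surely and whatever the errors $\delta_k$ are,*

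$$
\frac1t\sum_{k=1}^t\|\mathcal G_k\|^2\lesssim\frac{(1+N_t^2)\big(1+\log(1+N_t)\big)}t.\tag{3.1}
$$

*If Assumption 2 also holds, then*

$$
\Bigg(\mathbb E\sqrt{\frac1t\sum_{k=1}^t\|\mathcal G_k\|^2}\Bigg)^2\lesssim\frac{(1+V_t^2)\big(1+\log(1+V_t)\big)}t.\tag{3.2}
$$

**Remark 1.** Under Assumption 2, Markov's inequality gives $N_t^2\le V_t^2/\epsilon$ with probability at least $1-\epsilon$. On that event, the left side of (3.1) is at most a constant times $\epsilon^{-1}(1+\log\epsilon^{-1})$ times the right side of (3.2). The corresponding factor in [12, Remark 2] is $\epsilon^{-2}$.

## 4 Convergence Analysis in the Convex Setting

Taking $u=x^*$ in (2.5) gives all the convex rates for the average $\bar x_t:=\frac1t\sum_{k=1}^tx_{k+1}$.

**Theorem 3.** *Let $f$ be convex and satisfy (2.1), and run Algorithm 1 under Assumptions 1(b) and 2. For every $t\ge1$,*

$$
\mathbb E[F(\bar x_t)-F^*]\lesssim\frac{\Gamma_\nu\big(t^{(1-\nu)/2},V_t\big)}t.
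$$

We write out the two endpoints for $b_k\equiv1$, so that $V_t=\sigma\sqrt t$. Exact gradients correspond to $\sigma=0$.

**Lipschitz Continuous $f$.** With $\nu=0$,

$$
\mathbb E[F(\bar x_t)-F^*]\lesssim(1+\sigma)\sqrt{\frac{1+\log\big((1+\sigma)\sqrt t\big)}t}.\tag{4.1}
$$

**Smooth $f$.** With $\nu=1$ and (2.7),

$$
\mathbb E[F(\bar x_t)-F^*]\lesssim\frac1t+\sigma\sqrt{\frac{1+\log(1+\sigma\sqrt t)}t}.\tag{4.2}
$$

Wang and Yurtsever ask whether a sharper analysis could remove their logarithms. For the worst-case bounds (4.1) and (4.2), it cannot.

**Proposition 1.** *Let $\gamma=\eta=1$ and $t\ge2$. In each of the following classes there is a one-dimensional convex instance, depending on $t$, with $D=1$ and $\Delta_1\le1$, on which Algorithm 1 has*

$$
\mathbb E[F(\bar x_t)-F^*]\ge\sqrt{\frac{\log t}{32\,t}}.
$$

*(i) $f$ is $1$-Lipschitz and the subgradients are exact.*

*(ii) $f$ is linear, $b_k\equiv1$, and $\sigma=2$.*

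## 5 Acceleration under Convexity and Unknown Diameter

The accelerated method of [12] uses the same model $m_k$ and the same update of $H_k$.

> **Algorithm 2** (adaptive accelerated proximal gradient method). Choose $y_1=z_1\in\operatorname{dom}h$ and any $\gamma,\eta>0$, and set $H_1=\gamma/\eta$, $\alpha_0=0$. For $k=1,2,\dots$, set
> $$
> \alpha_k:=\tfrac12\Big(1+\sqrt{1+4\alpha_{k-1}^2}\Big),\qquad x_k:=(1-\alpha_k^{-1})y_k+\alpha_k^{-1}z_k.
> $$
> Obtain $g_k$ at $x_k$ and set
> $$
> \begin{aligned}
> z_{k+1}&:=\arg\min_u\Big\{\alpha_km_k(u)+\tfrac{H_k}2\|u-z_k\|^2\Big\},\\
> y_{k+1}&:=x_k+\alpha_k^{-1}(z_{k+1}-z_k),\\
> H_{k+1}&:=H_k\sqrt{1+d_k^2/\eta^2},\qquad d_k:=\|z_{k+1}-z_k\|.
> \end{aligned}
> $$

**Assumption 3.** For a constant $D>0$, almost surely $\|z_k-x^*\|\le D$ for all $k$.

**Theorem 4.** *Let $f$ be convex and satisfy (2.1), and run Algorithm 2 with any $\gamma,\eta>0$ under Assumptions 2 and 3. For every $t\ge1$,*

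$$
\mathbb E[F(y_{t+1})-F^*]\lesssim\frac{\Gamma_\nu\big(t^{3(1-\nu)/2},\sigma t^{3/2}\big)}{t^2}.
$$

**Lipschitz Continuous $f$.** With $\nu=0$,

$$
\mathbb E[F(y_{t+1})-F^*]\lesssim(1+\sigma)\sqrt{\frac{1+\log\big((1+\sigma)t^{3/2}\big)}t}.
$$

**Smooth $f$.** With $\nu=1$ and (2.7),

$$
\mathbb E[F(y_{t+1})-F^*]\lesssim\frac1{t^2}+\sigma\sqrt{\frac{1+\log(1+\sigma t^{3/2})}t}.
$$

**Remark 2.** The hidden constant contains the factor $\exp(2+D^2/\eta^2)$. In the range $\eta>D/\sqrt2$ treated in [12], this factor is below $\exp(4)$. For smaller $\eta$ the rate is unchanged, but our constant grows quickly.

## 6 Conclusion

The universality of gradient mapping accumulation follows from two deterministic facts. The total excess controls the objective and the step size, and the excess is small because the step size shrinks exponentially in the sum of squared step lengths. We have not settled whether the logarithm in (3.2) is necessary, or whether the dependence on $D/\eta$ in Theorem 4 can be made polynomial.

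## Appendix A. Auxiliary Lemmas

We use two textbook facts. First, if $\phi$ is convex and $x^+$ minimizes $\phi+\frac H2\|\cdot-x\|^2$, then strong convexity gives, for all $u$,

$$
\phi(x^+)\le\phi(u)+\tfrac H2\big(\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2\big).\tag{A.1}
$$

Second, if $0=c_0\le c_1\le\dots\le c_t$ and $0\le\rho_k\le D^2$, then summation by parts gives

$$
\sum_{k=1}^tc_k(\rho_k-\rho_{k+1})\le\sum_{k=1}^t(c_k-c_{k-1})\rho_k\le c_tD^2.\tag{A.2}
$$

The next lemma is the threshold estimate at an arbitrary level $\lambda$.

**Lemma 3.** *Let $H_k$ and $d_k$ be as in Lemma 2. For every $\lambda>0$,*

$$
\sum_{k=1}^t[\lambda-H_k]_+\,d_k^2\le\lambda\Big(4D^2+2(\eta^2+4D^2)\big[\log(\lambda/H_1)\big]_+\Big).
$$

*Proof.* The sum is zero if $H_1\ge\lambda$. Otherwise it is at most $\lambda\sum_{k\le j}d_k^2$, where $j\le t$ is the last index with $H_j<\lambda$. The inequality $\log(1+s)\ge s/(1+s)$ at $s=d_k^2/\eta^2$ gives

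$$
d_k^2\le2(\eta^2+4D^2)\log(H_{k+1}/H_k).
$$

Sum this over $k<j$ and add $d_j^2\le4D^2$. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 1

Apply (A.1) to $\phi=m_k$ and add $F(x_{k+1})-m_k(x_{k+1})\le e_k+\frac14H_kd_k^2$. This gives (2.5). Now take $u=x_k$, for which $m_k(x_k)=F(x_k)$. By (2.2),

$$
\Delta_{k+1}+\eta^2(H_{k+1}-H_k)\le\Delta_{k+1}+\tfrac12H_kd_k^2\le\Delta_k+e_k.
$$

Summing gives (2.6). ∎

### B.2 Proof of Lemma 2

Let $\tau,\mu>0$. For $s\ge0$ we have $s^{1+\nu}\le\tau^{\nu-1}(s^2+\tau^2)$, as is clear in each of the cases $s\ge\tau$ and $s\le\tau$. Use this at $s=d_k/\alpha_k$, multiplied by $\alpha_k^2$, together with $\varepsilon_kd_k\le\mu d_k^2+\varepsilon_k^2/\mu$. Setting $\lambda:=4(M\tau^{\nu-1}+\mu)$, we obtain

$$
r_k\le\tfrac14\lambda d_k^2+M\tau^{1+\nu}\alpha_k^2+\varepsilon_k^2/\mu.
$$

Subtract $\frac14H_kd_k^2$, take positive parts, and sum:

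$$
E_t\le\frac14\sum_{k=1}^t[\lambda-H_k]_+\,d_k^2+M\tau^{1+\nu}W+\frac1\mu\sum_{k=1}^t\varepsilon_k^2.\tag{B.1}
$$

Let $A:=W^{(1-\nu)/2}\ge1$ and $\ell:=1+\log(A+V)\ge1$, and choose

$$
\tau:=\sqrt{\ell/W},\qquad\mu:=(1+V)/\sqrt\ell.
$$

Then $\tau^{\nu-1}=A\ell^{(\nu-1)/2}\le A$, so $\lambda\le4(M+1)(A+V)$. By Lemma 3, the first term of (B.1) is $\lesssim\lambda\ell$. The second equals $M\tau^{\nu-1}\ell\le\lambda\ell$. The third, or its expectation in the random case, is at most $V^2/\mu\le\mu\ell\le\lambda\ell$. Finally,

$$
\lambda\ell=4MA\,\ell^{(1+\nu)/2}+4(1+V)\sqrt\ell\lesssim\Gamma_\nu(A,V).\qquad∎
$$

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 1

Here $\|\mathcal G_k\|=H_kd_k$. By (2.2) and (2.6), it suffices to show $E_t\lesssim1$.

By (2.3), $e_k\le\frac14[2L-H_k]_+d_k^2$. So $E_t=0$ if $H_1\ge2L$. Otherwise $E_t\le E_{j-1}+\frac L2d_j^2$, where $j\le t$ is the last index with $H_j<2L$. By (2.2),

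$$
E_{j-1}\le\frac L{2H_1^2}\sum_{k<j}H_k^2d_k^2\le\frac{L\eta^2H_j^2}{2H_1^2}\le\frac{2L^3\eta^2}{H_1^2}.
$$

Hence $\Delta_j\lesssim1$ by (2.6).

To bound $d_j$, we test $F$ at a shortened step. Let $s:=H_j/(2L)<1$ and $v:=x_j+s(x_{j+1}-x_j)$. Inequality (A.1) at $u=x_j$ gives $m_j(x_{j+1})\le F(x_j)-H_jd_j^2$. Smoothness of $f$ and convexity of $m_j$ then give

$$
F^*\le F(v)\le m_j(v)+\tfrac L2s^2d_j^2\le F(x_j)-\big(sH_j-\tfrac L2s^2\big)d_j^2=F(x_j)-\frac{3H_j^2}{8L}d_j^2.
$$

Thus $d_j^2\le8L\Delta_j/(3H_1^2)\lesssim1$. ∎

### C.2 Proof of Theorem 2

The proximal map is nonexpansive, so $\|\mathcal G_k\|\le H_kd_k+\|\delta_k\|$. The triangle inequality in $\mathbb R^t$, followed by (2.2) and (2.6), gives

$$
\Big(\sum_{k=1}^t\|\mathcal G_k\|^2\Big)^{1/2}\le\eta H_{t+1}+N_t\lesssim1+E_t+N_t.
$$

By Lemma 2 with $\nu=1$ and $V=N_t$, the right side is $\lesssim\Gamma_1(1,N_t)$ on each path. Under Assumption 2 we have $\mathbb EN_t\le V_t$, and Lemma 2 with $V=V_t$ shows that the expectation of the right side is $\lesssim\Gamma_1(1,V_t)$. In both cases, apply (2.7), square, and divide by $t$. ∎

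## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 3

Convexity of $f$ gives

$$
m_k(u)\le F(u)+\langle\delta_k,x_k-u\rangle.\tag{D.1}
$$

Sum (2.5) at $u=x^*$. By convexity of $F$, (D.1), and (A.2),

$$
t\big(F(\bar x_t)-F^*\big)\le\sum_{k=1}^t\Delta_{k+1}\le\tfrac12D^2H_t+E_t+\sum_{k=1}^t\langle\delta_k,x_k-x^*\rangle.
$$

The last sum has mean zero, since $x_k-x^*$ is bounded and determined by the past. Bounding $H_t\le H_{t+1}$ by (2.6), we get

$$
t\,\mathbb E[F(\bar x_t)-F^*]\le\frac{D^2}{2\eta^2}(\Delta_1+\eta\gamma)+\Big(1+\frac{D^2}{2\eta^2}\Big)\mathbb EE_t.
$$

Apply Lemma 2 with $W=t$ and $V=V_t$, and note that $\Gamma_\nu\ge1$. ∎

### D.2 Proof of Proposition 1

Let $h$ be the indicator of an interval of length $a:=\sqrt{(\log t)/(2t)}<1$. Since $d_k\le a$, for $k\le t$ we have

$$
a^2H_k^2\le a^2\exp(ta^2)=\frac{\log\sqrt t}{\sqrt t}\le1.
$$

The step size $1/H_k$ is therefore at least $a$. Whenever $|g_k|\ge1$, the next iterate is the endpoint in the direction of $-g_k$.

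(i) Take $f(x)=|x|$, the interval $[-a/4,3a/4]$, and $x_1=-a/4$. The iterates alternate between the endpoints, starting with $x_2=3a/4$. Hence $F(\bar x_t)-F^*=\bar x_t\ge a/4$.

(ii) Take $f(x)=x$, the interval $[0,a]$, $x_1=0$, and $g_k=1\pm2$ with independent fair signs. Each of $x_2,\dots,x_{t+1}$ is uniform on $\{0,a\}$. Hence $\mathbb E[F(\bar x_t)-F^*]=a/2$. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 4

**The one-step inequality.** The definitions give $\alpha_k^2=\alpha_{k-1}^2+\alpha_k$ and

$$
\alpha_k^2x_k=\alpha_{k-1}^2y_k+\alpha_kz_k,\qquad\alpha_k^2y_{k+1}=\alpha_{k-1}^2y_k+\alpha_kz_{k+1}.\tag{E.1}
$$

Also $\alpha_1=1$ and $\frac12\le\alpha_k-\alpha_{k-1}\le1$, so $\max\{1,k/2\}\le\alpha_k\le k$. Since $\|y_{k+1}-x_k\|=d_k/\alpha_k$, (2.1) gives

$$
r_k:=\alpha_k^2\big(F(y_{k+1})-m_k(y_{k+1})\big)\le M\alpha_k^{1-\nu}d_k^{1+\nu}+\alpha_k\|\delta_k\|d_k.\tag{E.2}
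$$

Define $e_k$ and $E_t$ from these $r_k$ by (2.4), and put

$$
\rho_k:=\|z_k-x^*\|^2,\qquad a_k:=\tfrac14H_kd_k^2-\tfrac12H_k(\rho_k-\rho_{k+1}).
$$

We use convexity of $m_k$, then (A.1) with $\phi=\alpha_km_k$ and $u=x^*$, and finally (D.1) with (E.1):

$$
\begin{aligned}
\alpha_k^2F(y_{k+1})&\le\alpha_{k-1}^2m_k(y_k)+\alpha_km_k(z_{k+1})+\tfrac14H_kd_k^2+e_k\\
&\le\alpha_{k-1}^2m_k(y_k)+\alpha_km_k(x^*)-a_k+e_k\\
&\le\alpha_{k-1}^2F(y_k)+\alpha_kF^*+\alpha_k\langle\delta_k,z_k-x^*\rangle-a_k+e_k.
\end{aligned}
$$

Let $Z_j:=\sum_{k\le j}\alpha_k\langle\delta_k,z_k-x^*\rangle$ and $B:=E_t+\max_{j\le t}|Z_j|$. Subtracting $\alpha_k^2F^*$ and summing, with $\alpha_0=0$, gives

$$
\alpha_j^2\big(F(y_{j+1})-F^*\big)+\sum_{k=1}^ja_k\le B\qquad(1\le j\le t).\tag{E.3}
$$

**The step size.** Fix a sample path and let $w_k:=1/(B+\eta^2H_k)$. These weights are nonincreasing, and by (E.3) every partial sum of the $a_k$ is at most $B$. Summation by parts gives

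$$
\sum_{k=1}^tw_ka_k\le\Big(w_t+\sum_{j<t}(w_j-w_{j+1})\Big)B=w_1B\le1.
$$

The products $w_kH_k$ are nondecreasing and at most $1/\eta^2$. Applying (A.2) with $c_k=w_kH_k$ therefore yields

$$
\frac14\sum_{k=1}^tw_kH_kd_k^2\le1+\frac{D^2}{2\eta^2}.
$$

By (2.2),

$$
\log\frac{w_k}{w_{k+1}}=\log\big(1+\eta^2w_k(H_{k+1}-H_k)\big)\le\tfrac12w_kH_kd_k^2.
$$

Summing and exponentiating, we obtain

$$
B+\eta^2H_{t+1}\le\exp(2+D^2/\eta^2)\,(B+\eta\gamma).\tag{E.4}
$$

**The rate.** By (E.3) at $j=t$, (A.2), and (E.4),

$$
\tfrac14t^2\big(F(y_{t+1})-F^*\big)\le B+\tfrac12D^2H_t\lesssim1+B.
$$

It remains to bound $\mathbb EB$. Assumption 3 gives $d_k\le2D$. By (E.2), Lemma 2 applies with $\varepsilon_k=\alpha_k\|\delta_k\|$, $W=t^3$, and $V=\sigma t^{3/2}$, so

$$
\mathbb EE_t\lesssim\Gamma_\nu\big(t^{3(1-\nu)/2},V\big).
$$

The sequence $Z_j$ is a martingale with $\mathbb EZ_t^2\le D^2V^2$. Doob's inequality $\mathbb E\max_{j\le t}Z_j^2\le4\,\mathbb EZ_t^2$ gives $\mathbb E\max_{j\le t}|Z_j|\le2DV$. Since $1+V\le\Gamma_\nu(A,V)$ for all $A\ge1$, the theorem follows. ∎

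## Appendix F. Discussion

We check that our bounds imply those stated in [12] for all $t\ge1$ and $\sigma\ge0$.

Theorem 1 is their Theorem 1. Their Theorem 2 is (3.2) with $1+\log^2(1+V_t)$ in place of $1+\log(1+V_t)$. It follows from (3.2) because $1+s\le2(1+s^2)$.

For the convex results, take $b_k\equiv1$. Let $W=t$ for Algorithm 1 and $W=t^3$ for Algorithm 2, and put $A=W^{(1-\nu)/2}$ and $V=\sigma\sqrt W$. After division by $t$ or $t^2$ respectively, the right sides below are, up to absolute constants, the bounds of [12].

- **Lipschitz case** (their Theorems 3 and 5). Since $1+\log\big((1+\sigma)\sqrt W\big)\le3\log\big(1+(1+\sigma^2)W\big)$,
$$
\Gamma_0(A,V)\le(1+\sigma)\sqrt{3W\log\big(1+(1+\sigma^2)W\big)}.
$$
- **Smooth case** (their Theorems 4 and 6). By (2.7) and $V\le(1+V)\log(1+V)$,
$$
\Gamma_1(1,V)\le1+4(1+V)\log(1+V).
$$
- **Hölder case** (their Theorems 7 and 8). Directly from the definition,
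$$
\Gamma_\nu(A,V)\le(A+V)\big(1+\log(1+A+V)\big)^{(1+\nu)/2}.
$$

Their Corollaries 1–4 are the cases $\sigma=0$.
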